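\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\e{\varepsilon}
\def\DD{{\mathcal D}}
\def\weaklyto{\rightharpoonup}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\ch}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Unique Minimizers without Compactness in Fr\'echet Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function $f \colon X \to (-\infty,\infty]$ with weakly compact sublevel sets on a Fr\'echet space $X$ is known to be convex if the tilted problem
\begin{equation} \label{eq:problem}
\min_{x \in X} f(x) - \langle x', x \rangle
\end{equation}
has exactly one solution for every $x' \in X'$. We ask what remains of this when $f$ is merely lower semi-continuous, and find a dichotomy. If $X$ carries a continuous seminorm $q$ such that every weakly null sequence with $q(x_n) \to 0$ converges, then the weakly lower semi-continuous envelope of $f$ is convex. In every other Fr\'echet space, for instance in $L^2_{\mathrm{loc}}(\R)$, any proper function that is bounded below and has compact domain can be approximated by such functions $f$. We also show that $f$ itself must be convex in a class of spaces that includes $c_0$.
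\end{abstract}

\maketitle

\section{Introduction}

Suppose that the domain of a lower semi-continuous function $f$ consists of two compact pieces $C_0, C_1$ that are strictly separated by a functional $u'$. Then
$$
t \mapsto \min_{C_0} \left( f - t u' \right) - \min_{C_1} \left( f - t u' \right)
$$
is continuous and changes sign, so that some tilt of $f$ has a minimizer in either piece. Such ties are a general symptom of non-convexity. Ruf and Schmidt \cite{RS} proved this in arbitrary locally convex spaces: If $f$ has compact sublevel sets and satisfies a mild growth condition, then uniqueness in (\ref{eq:problem}) forces $f$ to agree with its biconjugate $f^{**}$ wherever the latter is subdifferentiable. They motivate compactness by the need for an existence theory. It is therefore natural to ask whether one could simply assume existence instead.

Accordingly, we call $f$ \emph{uniquely solvable} if it is proper and lower semi-continuous and (\ref{eq:problem}) has exactly one solution for every $x' \in X'$. In a complete space, the sublevel sets of such a function are relatively weakly compact by a version of James' theorem \cite{SR2, PT}. They need not be weakly closed, however, and $f$ need not be convex: A non-convex Chebyshev set $A \subset \ell^2$ has recently been constructed in \cite{Cheb}, and $\frac12 \|\cdot\|^2 + I_A$ is then uniquely solvable. One may still hope that $f$ is convex up to relaxation, i.e.\ that its weakly lower semi-continuous envelope $\bar f$ equals $f^{**}$. This does not follow by applying \cite{RS} to $\bar f$, since relaxation creates new minimizers.

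We shall determine all Fr\'echet spaces in which this hope is justified. Let us call a continuous seminorm $q$ on $X$ a \emph{Schur seminorm} if for all sequences
$$
x_n \weaklyto 0 \text{ and } q(x_n) \to 0 \quad \implies \quad x_n \to 0 \text{ in } X.
$$
Examples are the norm of a Banach space and the zero seminorm on a Montel space. We prove that $\bar f = f^{**}$ for all uniquely solvable $f$ if and only if $X$ has a Schur seminorm. Familiar spaces such as $L^2_{\mathrm{loc}}(\R)$ and $C(\R)$ have none, and there the failure is as complete as it can be. Every proper function that is bounded below and has compact domain becomes uniquely solvable after an arbitrarily small perturbation of its epigraph. In particular, a uniquely solvable function may live on two tiny, distant pieces. At the other extreme, we show that every uniquely solvable function on $c_0$ is convex.

Our principal tool is a procedure for breaking ties. Among the minimizers of each tilt we keep the lexicographically largest and delete the others. To keep the epigraph closed, we push the neighbours of the deleted points away along curves that return weakly but not strongly. This changes the minimizers and hence the set to be deleted, a circularity that we resolve by a fixed point argument.

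The closest positive results, besides \cite{RS}, are those of Volle and Hiriart-Urruty \cite{VH}, Saint Raymond \cite{SR1} and Correa, Hantoute and P\'erez-Aros \cite{CHP}. They descend from Klee's theorem on weakly closed Chebyshev sets \cite{Klee} and rely on weak lower semi-continuity. For criteria in terms of well-posedness, see \cite{VHZ}. The closest negative result is \cite{Cheb}. It cannot produce the phenomenon found here, because by our theorem no example on a Banach space survives relaxation. The idea of resolving ties in ever new directions goes back to Johnson's Chebyshev set in an incomplete inner product space \cite{Johnson}, and lexicographic selection is classical. We are not aware of an earlier use of the fixed point argument.
\\

\textit{Remark on notation:}
Throughout, $X$ is a real Fr\'echet space with dual $X'$, and $\N = \{1,2,\dots\}$. Topological notions refer to the given topology of $X$ unless they are called weak, and $\weaklyto$ denotes weak convergence. We write $\ch$ and $\overline{\ch}$ for the convex and closed convex hull, $\epi f$ for the epigraph, $\dom f = \{ f < \infty \}$ and $t^+ = \max\{t,0\}$. The function $I_A$ is $0$ on $A$ and $\infty$ elsewhere. The relaxation of $f$ is $\bar f(x) = \sup_V \inf_V f$, where $V$ runs through the weak neighbourhoods of $x$. Thus $f^{**} \le \bar f \le f$.

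\section{Breaking Ties}

In this section, we construct uniquely solvable functions on spaces without a Schur seminorm. We begin with the curves announced above.

\begin{lemma} \label{lem:curves}
Let $X$ have no Schur seminorm and let $q_1$ be a continuous seminorm. There are continuous seminorms $q_1 \le q_2 \le \dots$, such that every continuous seminorm is dominated by one of them, and curves $c_m \colon [0,1] \to X$ with $c_m(0) = 0$ such that
\begin{enumerate}[label=(\alph*)]
\item $c_m$ is continuous and piecewise affine on $[\delta,1]$ for each $\delta > 0$;
\item $c_m(t) \weaklyto 0$ and $q_m(c_m(t)) \to 0$ as $t \to 0$;
\item $2^{-m-2} \le q_{m+1}(c_m(t)) \le 2^{-m}$ for all $t > 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the seminorms $r_1, r_2, \dots$ generate the topology and suppose that $q_m$ has been chosen. As it is not a Schur seminorm, there is a sequence $e_n \weaklyto 0$ with $q_m(e_n) \to 0$ and $e_n \not\to 0$. Choose a continuous seminorm $q_{m+1} \ge q_m + m(r_1 + \dots + r_m)$ with $\limsup_n q_{m+1}(e_n) > 0$. After passing to a subsequence and normalizing, $q_{m+1}(e_n) = 1$ for all $n$. Since $q_{m+1}(e_n + e_{n+1}) + q_{m+1}(e_n - e_{n+1}) \ge 2$, we may change signs successively so that $q_{m+1}(e_n + e_{n+1}) \ge 1$. Then
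$$
q_{m+1} \left( (1-s) e_n + s e_{n+1} \right) \ge \max \left\{ |1-2s|, \tfrac12 - |1-2s| \right\} \ge \tfrac14 \quad \forall \, s \in [0,1].
$$
Put $c_m(1/n) = 2^{-m} e_n$ and interpolate affinely.
\end{proof}

These curves enable us to prove

\begin{proposition} \label{prop:break}
Let $X$ have no Schur seminorm. Let $(a_1,\alpha_1), \dots, (a_N,\alpha_N) \in X \times \R$, let $q_1$ be a continuous seminorm and $\e > 0$. There is a uniquely solvable $f$ such that
\begin{enumerate}[label=(\Alph*)]
\item for each $x \in \dom f$ there is $i$ with $q_1(x - a_i) \le 2$ and $f(x) \ge \alpha_i$;
\item for each $i$ there is $x$ with $q_1(x - a_i) \le 2$ and $f(x) \le \alpha_i + \e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $q_m$ and $c_m$ from Lemma \ref{lem:curves}. A uniquely solvable function on a closed subspace remains so when extended by $\infty$. Passing to the closed span of the $a_i$ and the curves, we may therefore assume that $X$ is separable. The sets
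$$
B_m = \{ x' \in X' : |\langle x', \cdot \rangle| \le q_m \}
$$
cover $X'$. We give them the weak$^*$ topology, in which they are compact and metrizable. Let $(y_j)$ be a sequence in which each element of a countable dense subset of $X$ containing $0$ occurs infinitely often. Choose $0 < b_j \le 2^{-j} \e$ with $b_j q_j(y_j) \le 2^{-j}$.

\medskip
\textit{Step 1: A family of compact problems.}
Consider the compact metrizable space
$$
K = \{1,\dots,N\} \times \{-1,1\}^\N \times [-1,1]^\N
$$
with elements $k = (i,\sigma,w)$ and the increasing sequence of continuous pseudometrics
$$
\rho_n(k,\tilde k) = |i - \tilde\imath| + \sum_{m<n} |\sigma_m - \tilde\sigma_m| + \sum_{j=1}^\infty 2^{-j} b_j |w_j - \tilde w_j|.
$$
Let $\DD$ be the set of sequences $d = (d_n)_{n \in \N}$ of functions $K \to [0,1]$ such that $d_1 \ge d_2 \ge \dots$ and $d_n$ is $1$-Lipschitz for $\rho_n$. We always put $d_0 = 1$. By the Arzel\`a--Ascoli theorem, $\DD$ is a compact convex subset of $C(K)^\N$. The zeros of the $d_n$ will be the deleted points.

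For $d \in \DD$, $k \in K$, $x' \in X'$ and $n \in \N \cup \{\infty\}$, set
\begin{align*}
\xi_n(d,k) &= a_i + \sum_{j=1}^\infty b_j w_j y_j + \sum_{m<n} \sigma_m c_m(d_m(k)), \\
\varphi(k) &= \alpha_i + \frac12 \sum_{j=1}^\infty b_j w_j^2, \\
E_n(d,x',k) &= \varphi(k) - \langle x', \xi_n(d,k) \rangle.
\end{align*}
We omit the index if $n = \infty$. In either series defining $\xi$, the $m$-th term has $q_m$-seminorm at most $2^{-m}$. Hence both converge uniformly in $X$ and
\begin{equation} \label{eq:near}
q_1(\xi(d,k) - a_i) \le 2, \qquad \alpha_i \le \varphi(k) \le \alpha_i + \e.
\end{equation}
As the curves are weakly continuous, so is $\xi$ on $\DD \times K$. Thus the value and the excess
$$
v(d,x') = \min_{k \in K} E(d,x',k), \qquad e(d,x',k) = E(d,x',k) - v(d,x') \ge 0
$$
are well defined, and they are continuous in $(d,k)$ for fixed $x'$. We need three further properties.

\begin{enumerate}[label=(P\arabic*)]
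\item For all $n, d, x', k$ we have $v(d,x') \le E_n(d,x',k)$.
\item The restriction of $E_n$ to $\DD \times B_m \times K$ is continuous at every point with $d_{\min\{m,n\}-1}(k) > 0$.
\item The restriction of $e$ to $\DD \times B_m \times K$ is lower semi-continuous at every point with $d_{m-1}(k) > 0$.
\end{enumerate}

For (P1), note that $d_m$ does not depend on $\sigma_m, \sigma_{m+1}, \dots$. We may therefore alter the signs $\sigma_n, \sigma_{n+1}, \dots$ of $k$ one after the other so that $x'$ is non-negative on each term $\sigma_m c_m(d_m(\cdot))$ with $m \ge n$, while the terms with $m < n$ are unchanged. At the resulting point, $E(d,x',\cdot)$ is at most $E_n(d,x',k)$.

For (P2), the curve $c_r$ is continuous at $d_r(k) > 0$ if $r < \min\{m,n\}$. If $r \ge m$, it is continuous on $[0,1]$ with respect to $q_m \le q_r$. Hence $\xi_n$ is continuous at $(d,k)$ with respect to $q_m$. The pairing is jointly continuous on $B_m \times (X,q_m)$, so that (P2) follows.

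For (P3), it now suffices to see that $v$ is upper semi-continuous on $\DD \times B_m$. Given $(d,x')$, let $l$ minimize $E(d,x',\cdot)$. Let $n$ be the first index with $d_n(l) = 0$, or $n = \infty$ if there is none. Then $E_n(d,x',l) = E(d,x',l) = v(d,x')$. By (P1) and (P2), the function $E_n(\cdot,\cdot,l)$ majorizes $v$ and is continuous at $(d,x')$, as required.

\medskip
\textit{Step 2: The fixed point.}
List the coordinates of $k$ as
$$
(k_1,k_2,k_3,\dots) = (i,\sigma_1,w_1,\sigma_2,w_2,\dots)
$$
and let $\prec$ be the strict lexicographic order on $K$. Maximizing one coordinate after the other shows that each non-empty compact subset of $K$ has a largest element. Write $k \prec_n l$ if there is $j \le n$ such that $k_s = l_s$ for $s < j$ and $k_j + 1/n \le l_j$. This relation is closed and implies $k \prec l$. Conversely, $k \prec l$ implies $k \prec_n l$ for all large $n$.

Fix $n \in \N$. Call a triple $(m,x',l)$ admissible for $k$ if $m \le n$, $x' \in B_m$ and $k \prec_n l$. Its cost at $(d,k)$ is
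$$
e(d,x',k) + e(d,x',l) + \left( 2 - n \, d_m(l) \right)^+.
$$
Let $\gamma_n(d,k) \in [0,\infty]$ be the infimum of the costs of all admissible triples and
$$
h_n(d,k) = \min \left\{ d_{n-1}(k), \gamma_n(d,k) \right\} \in [0,1].
$$
We claim:
\begin{enumerate}[label=($*$)]
\item If $(d^\nu,k^\nu) \to (d,k)$, $d_{n-1}(k) > 0$ and $\gamma_n(d^\nu,k^\nu) \to \gamma < 1$, then some triple admissible for $k$ has cost at most $\gamma$ at $(d,k)$.
\end{enumerate}
Indeed, choose triples admissible for $k^\nu$ whose costs at $(d^\nu,k^\nu)$ tend to $\gamma$. Along a subsequence, their first entry is a constant $m$ and the others converge to some $x' \in B_m$ and $l \in K$. The limit triple is admissible for $k$. From $(2 - n \, d_m(l))^+ \le \gamma < 1$ we get $d_{m-1}(l) \ge d_m(l) > 0$. Moreover $d_{m-1}(k) \ge d_{n-1}(k) > 0$. Hence (P3) applies to both excesses and yields ($*$).

It follows that $h_n$ is lower semi-continuous on $\DD \times K$. For if $(d^\nu,k^\nu) \to (d,k)$ and $h_n(d^\nu,k^\nu) \to \gamma < h_n(d,k)$, then $\gamma < d_{n-1}(k) \le 1$. Consequently $\gamma_n(d^\nu,k^\nu) \to \gamma$, and ($*$) gives the contradiction $h_n(d,k) \le \gamma$. On the other hand, $h_n(\cdot,k)$ is upper semi-continuous for fixed $k$, being an infimum of continuous functions. As $K$ is compact, these two facts show that
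$$
R_n(d)(k) = \min_{\tilde k \in K} \left[ h_n(d,\tilde k) + \rho_n(k,\tilde k) \right]
$$
is well defined and continuous in $d$ for each $k$. The functions $R_n(d)$ take values in $[0,1]$ and are $1$-Lipschitz for $\rho_n$, so that $R_n \colon \DD \to C(K)$ is continuous by equicontinuity. Therefore $d \mapsto (\min_{j \le n} R_j(d))_{n \in \N}$ maps $\DD$ continuously into itself. By the Schauder--Tychonoff theorem, there is $d \in \DD$ with
\begin{equation} \label{eq:fixed}
d_n = \min_{j \le n} R_j(d) \quad \forall \, n \in \N.
\end{equation}
We fix this $d$, write $\xi(k) = \xi(d,k)$ and set
$$
Z = \bigcup_{n \in \N} \{ d_n = 0 \}, \qquad M(x') = \Argmin E(d,x',\cdot).
$$

\medskip
\textit{Step 3: The deleted points.}
We show that
\begin{align}
k \in Z \ &\implies \ k, l \in M(x') \text{ and } k \prec l \text{ for some } x' \in X', \ l \in K; \label{eq:onlyif} \\
k \in Z \ &\impliedby \ k, l \in M(x') \text{ and } k \prec l \text{ for some } x' \in X', \ l \in K \setminus Z. \label{eq:if}
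\end{align}
For (\ref{eq:onlyif}), let $n$ be the first index with $d_n(k) = 0$. Then $R_n(d)(k) = 0$ by (\ref{eq:fixed}), so there is $\tilde k$ with $h_n(d,\tilde k) = \rho_n(k,\tilde k) = 0$. The points $k$ and $\tilde k$ differ at most in $\sigma_n, \sigma_{n+1}, \dots$. Hence $d_1, \dots, d_n$ agree at these points and $d_n, d_{n+1}, \dots$ vanish at both. It follows that $\xi$, $\varphi$ and the first $n$ coordinates agree at $k$ and $\tilde k$. Since $d_{n-1}(\tilde k) > 0$, we have $\gamma_n(d,\tilde k) = 0$. Applying ($*$) to a constant sequence, we find $x'$ and $l$ with $\tilde k, l \in M(x')$ and $\tilde k \prec_n l$. The same relations then hold for $k$.

For (\ref{eq:if}), choose $m$ with $x' \in B_m$ and then $n \ge m$ so large that $k \prec_n l$ and $n \, d_m(l) \ge 2$. The triple $(m,x',l)$ has cost zero, whence $d_n(k) \le h_n(d,k) = 0$.

\medskip
\textit{Step 4: A deleted point determines its tilt.}
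Let $\tau(s)$ be the point of $[-1,1]$ nearest to $s \in \R$. We show that
\begin{equation} \label{eq:recover}
k = (i,\sigma,w) \in Z \cap M(x') \quad \implies \quad \lim_{j \to \infty} \left| w_j - \tau(\langle x', y_j \rangle) \right| = 0.
\end{equation}
Again let $n$ be the first index with $d_n(k) = 0$. Then $E_n(d,x',k) = v(d,x')$, so that $k$ minimizes $E_n(d,x',\cdot)$ by (P1). Let $k^j$ arise from $k$ by replacing $w_j$ with $t_j = \tau(\langle x', y_j \rangle)$, which minimizes $\frac12 t^2 - t \langle x', y_j \rangle$ over $t \in [-1,1]$. For $m < n$ we have
$$
|d_m(k^j) - d_m(k)| \le 2^{-j} b_j |w_j - t_j|,
$$
and $\langle x', c_m(\cdot) \rangle$ is bounded on $[0,1]$ and Lipschitz near $d_m(k) > 0$. Hence there is $L$, independent of $j$, with
$$
0 \le E_n(d,x',k^j) - E_n(d,x',k) \le - \tfrac12 b_j |w_j - t_j|^2 + L 2^{-j} b_j |w_j - t_j|.
$$
Thus $|w_j - t_j| \le 2^{1-j} L$, which proves (\ref{eq:recover}).

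In particular, if $M(x')$ and $M(y')$ share a point of $Z$, then $\tau \circ x' = \tau \circ y'$ on a dense set by the choice of $(y_j)$. By continuity and scaling, $x' = y'$.

\medskip
\textit{Step 5: Exactly one minimizer survives.}
Let $l$ be the largest element of $M(x')$. If $l$ belonged to $Z$, then by (\ref{eq:onlyif}) it would be an element, but not the largest one, of some $M(y')$. This is impossible as $y' = x'$ by Step 4. So $l \notin Z$, and (\ref{eq:if}) gives
\begin{equation} \label{eq:one}
M(x') \setminus Z = \{ l \}.
\end{equation}

\medskip
\textit{Step 6: The function.}
Define
$$
f(x) = \inf \left\{ \varphi(k) : k \in K \setminus Z, \ \xi(k) = x \right\}.
$$
Suppose that $k^\nu \in K \setminus Z$, $k^\nu \to k$ and $\xi(k^\nu) \to x$ in $X$. Then $x = \xi(k)$ by weak continuity. We claim that $k \notin Z$. Otherwise let $n$ be the first index with $d_n(k) = 0$. The curves $c_m$ with $m < n$ are continuous at $d_m(k)$, and those with $m > n$ are continuous with respect to $q_{n+1}$. Therefore
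$$
q_{n+1} \left( \xi(k^\nu) - \sigma_n^\nu c_n(d_n(k^\nu)) - \xi(k) \right) \to 0.
$$
Hence $q_{n+1}(c_n(d_n(k^\nu))) \to 0$. As $d_n(k^\nu) > 0$, this contradicts Lemma \ref{lem:curves}(c).

Since $K$ is compact and $\varphi$ is continuous, the claim shows that $f$ is lower semi-continuous and that the infimum defining $f(x)$ is attained whenever it is finite. By (\ref{eq:one}), the function $f - x'$ thus has the minimal value $v(d,x')$ and the single minimizer $\xi(l)$. Property (A) follows from (\ref{eq:near}). Finally, a point $(i,\sigma,w)$ with $w_j = 1$ for all $j$ lies outside $Z$ by (\ref{eq:onlyif}) and (\ref{eq:recover}), because $y_j = 0$ infinitely often. Together with (\ref{eq:near}), this gives (B).
\end{proof}

\section{Persistence of Ties}

We now show that a Schur seminorm rules out any such construction. The following known results will be used.

\begin{enumerate}[label=(F\arabic*)]
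\item If $f$ is proper and $f - x'$ attains its minimum for every $x' \in X'$, then all sublevel sets of each $f - x'$ are relatively weakly compact \cite{PT}.
\item In a Fr\'echet space, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set \cite[\S 3]{Floret}.
\item A weakly compact convex subset $W$ of a Banach space is the closed convex hull of its strongly exposed points \cite{Lind, Troy}. Here $\omega \in W$ is strongly exposed if there is a continuous linear functional all of whose minimizing sequences in $W$ converge to $\omega$ in norm.
\item If $C$ is a compact convex subset of a locally convex Hausdorff space, then each extreme point of the intersection of $C$ with finitely many hyperplanes is a finite convex combination of extreme points of $C$ \cite{Dubins}.
\item If $g$ has weakly compact sublevel sets and $g^*$ is finite everywhere, then $\Argmin g^{**} = \overline{\ch} \Argmin g$ \cite[Cor. 1]{RS}.
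\end{enumerate}

Let $f$ be as in (F1). The functions $f - x'$, $\bar f - x'$ and $f^{**} - x'$ have the same minimal value, and all of them attain it. By (F1), the sublevel sets of the last two are weakly compact. Applying (F2) to the set $\{ (y,t) : f(y) \le t \le \bar f(x) + 1 \}$, we also obtain recovery sequences:
\begin{equation} \label{eq:recovery}
\bar f(x) < \infty \quad \implies \quad \exists \, x_n \weaklyto x \text{ with } \limsup_n f(x_n) \le \bar f(x).
\end{equation}
Given a continuous seminorm $q$, we denote by $Y$ the completion of the normed space $(X / \ker q, q)$ and by $\iota \colon X \to Y$ the canonical map.

The next result is a substitute for (F5) that involves the minimizers of $f$ rather than those of $\bar f$. Its last step borrows from the theory of denting points, cf.\ \cite{LLT}, the observation that weak-to-strong continuity passes from an inner point of a segment to its ends.

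\begin{proposition} \label{prop:persist}
Let $X$ have a Schur seminorm $q$. Let $f$ be proper and lower semi-continuous and let $f - x'$ attain its minimum for every $x' \in X'$. If $V \subset X$ is weakly open and $\inf_V f^{**} < r < \infty$, then there are $x' \in X'$ and
$$
x_0 \in V \cap \ch \Argmin (f - x') \quad \text{with} \quad f^{**}(x_0) < r.
$$
\end{proposition}

\begin{proof}
Write $F = f^{**}$ and pick $z \in V$ with $F(z) < r$. We may assume that $V$ is the preimage of an open set under a continuous linear map $\pi \colon X \to \R^N$. Moving $z$ slightly towards a point of $\dom F$ whose image lies in the relative interior of $\pi(\dom F)$, we may also assume that $\eta = \pi z$ lies in this relative interior. Put $A = \pi^{-1}(\eta) \subset V$.

\medskip
\textit{Step 1: Choice of $x'$ and $x_0$.}
The set
$$
W = \left\{ (\iota x, t) : x \in A, \ F(x) \le t \le r \right\} \subset Y \times \R
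$$
is convex and weakly compact. As $F(z) < r$, it has by (F3) a strongly exposed point $(y_0,t_0)$ with $t_0 < r$. Since $(y_0,r) \in W$, the exposing functional has a positive coefficient in $t$ and may be written as $(y,t) \mapsto t - \langle u, y \rangle$. Let $u' = u \circ \iota$ and let $M$ be the set of minimizers of $F - u'$ on $A$.

Choose $\bar x \in A$ with $\iota \bar x = y_0$ and $F(\bar x) \le t_0$. Then $F(\bar x) = t_0$, and $\bar x$ minimizes $F - u'$ on $A \cap \{ F \le r \}$. For every $x \in A \cap \dom F$, an initial piece of the segment $[\bar x, x]$ lies in $\{ F \le r \}$. Hence $\bar x \in M$ by convexity. If also $x \in M$, then the map $(\iota,F)$ is affine on $[\bar x, x]$ and constant on that initial piece. Consequently
\begin{equation} \label{eq:M}
(\iota x, F(x)) = (y_0,t_0) \quad \forall \, x \in M.
\end{equation}
The convex function $\zeta \mapsto \inf \{ F(x) - \langle u', x \rangle : \pi x = \zeta \}$ is bounded below and has domain $\pi(\dom F)$. It therefore has a subgradient $\lambda$ at $\eta$. For $x' = u' + \lambda \circ \pi$, the weakly compact convex set $C = \Argmin (F - x')$ satisfies $C \cap A = M$. Let $x_0$ be an extreme point of $M$. Then $x_0 \in V$ and $F(x_0) = t_0 < r$.

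\medskip
\textit{Step 2: A continuity property of $x_0$.}
We claim that
\begin{equation} \label{eq:pc}
x_n \weaklyto x_0 \text{ and } \limsup_n F(x_n) \le F(x_0) \quad \implies \quad x_n \to x_0.
\end{equation}
We may assume $x_n \in \dom F$. Take a polytope $P \subset \dom F$ such that $\pi(P)$ is a neighbourhood of $\eta$ in the affine hull of $\pi(\dom F)$. Let $\theta_n = |\pi x_n - \eta|^{1/2} + 1/n \to 0$. For large $n$ there is $z_n \in P$ with
$$
\pi z_n = \eta - \frac{1-\theta_n}{\theta_n} \left( \pi x_n - \eta \right), \quad \text{so that} \quad \tilde x_n = (1-\theta_n) x_n + \theta_n z_n \in A.
$$
The sequences $(x_n)$, $(z_n)$ and $(F(z_n))$ are bounded. Hence $\tilde x_n - x_n \to 0$ and $\limsup_n F(\tilde x_n) \le t_0$. Thus $(\iota \tilde x_n, F(\tilde x_n))$ eventually lies in $W$ and is a minimizing sequence for the exposing functional. By (\ref{eq:M}), this gives $q(\tilde x_n - x_0) \to 0$ and so $q(x_n - x_0) \to 0$. As $q$ is a Schur seminorm, (\ref{eq:pc}) follows.

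\medskip
\textit{Step 3: Decomposition of $x_0$.}
By (F4), $x_0$ is a finite convex combination $\sum_j \mu_j a_j$ of extreme points of $C$ with all $\mu_j > 0$. By (F5), $C$ is the closed convex hull of the weakly compact set $\Argmin(\bar f - x')$. Milman's converse of the Krein--Milman theorem places each $a_j$ in this set, so that $\bar f(a_j) = F(a_j)$.

Fix $j$ and let $a^n \weaklyto a_j$ be a recovery sequence as in (\ref{eq:recovery}). Then $x_n = x_0 + \mu_j (a^n - a_j) \weaklyto x_0$. Since $F \le f$ is convex and is affine on $C$,
$$
\limsup_n F(x_n) \le \mu_j \limsup_n f(a^n) + \sum_{s \ne j} \mu_s F(a_s) \le F(x_0).
$$
Now (\ref{eq:pc}) yields $a^n \to a_j$, whence $f(a_j) \le F(a_j)$ by lower semi-continuity. Therefore each $a_j$ minimizes $f - x'$.
\end{proof}

\section{The Main Theorem}

The two propositions combine to give

\begin{theorem} \label{thm:main}
For a Fr\'echet space $X$, these statements are equivalent:
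\begin{enumerate}[label=(\roman*)]
\item $X$ has a Schur seminorm.
\item Every uniquely solvable $f$ on $X$ satisfies $\bar f = f^{**}$.
\item For every uniquely solvable $f$ on $X$, the weak closure of $\dom f$ is weakly connected.
\end{enumerate}
Suppose that they fail. Let $g$ be any proper function on $X$ that is bounded below and has relatively compact domain, and let $U$ be a neighbourhood of $0$ in $X \times \R$. Then there is a uniquely solvable $f$ with
\begin{equation} \label{eq:approx}
\epi f \subset \epi g + U \quad \text{and} \quad \epi g \subset \epi f + U.
\end{equation}
\end{theorem}

\textit{Remark:} The functions in the second part necessarily take the value $\infty$. By Baire's theorem, a real-valued uniquely solvable function has a sublevel set with interior points. This set is bounded by (F1), so that $X$ is then normable.

\begin{proof}
(i) $\implies$ (ii): Let $V$ be weakly open and $\inf_V f^{**} < r < \infty$. The point $x_0 \in V$ from Proposition \ref{prop:persist} minimizes $f - x'$, because the set of minimizers is convex. Hence $f(x_0) = f^{**}(x_0) < r$. This shows $\inf_V f = \inf_V f^{**}$ for every weakly open $V$. As $f^{**}$ is weakly lower semi-continuous, $\bar f = f^{**}$.

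(ii) $\implies$ (iii): The set $\dom f$ has the same weak closure as the convex set $\dom \bar f$.

Next we prove (\ref{eq:approx}) under the assumption that (i) fails. Choose a continuous seminorm $q_1$ and $\e > 0$ with $\{ q_1 \le 3 \} \times [-\e,\e] \subset U$. Cover $\dom g$ by finitely many sets $U_i = \{ q_1(\cdot - a_i) \le 1 \}$ with $a_i \in \dom g$. Put $\alpha_i = \inf_{U_i} g$ and take $f$ from Proposition \ref{prop:break}. If $(x,t) \in \epi f$, choose $i$ as in (A) and $y \in U_i$ with $g(y) \le \alpha_i + \e$. Then $(y,t+\e) \in \epi g$ and $q_1(x-y) \le 3$. If $(y,t) \in \epi g$, choose $i$ with $y \in U_i$ and $x$ as in (B). Then $(x,t+\e) \in \epi f$ and $q_1(x-y) \le 3$.

(iii) $\implies$ (i): If (i) fails, then $X \ne \{0\}$ and there are $a \in X$, $u' \in X'$ with $\langle u', a \rangle = 1$. Apply (\ref{eq:approx}) with $g = I_{\{0,a\}}$ and $U = \{ |u'| \le \frac14 \} \times \R$. The image under $u'$ of the weak closure of $\dom f$ lies in $[-\frac14,\frac14] \cup [\frac34,\frac54]$ and meets both intervals. Hence (iii) fails.
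\end{proof}

The example derived from \cite{Cheb} shows that $\bar f$ cannot be replaced by $f$ in (ii) when $X$ contains a copy of $\ell^2$. It can be replaced when the Schur seminorm behaves like a maximum norm. For norms, the condition below is the upper estimate in property $(m_\infty)$ of Kalton and Werner \cite{KW}.

\begin{theorem} \label{thm:convex}
Let $X$ have a Schur seminorm $q$ such that
\begin{equation} \label{eq:minfty}
\limsup_n q(x + z_n) \le \max \Big\{ q(x), \limsup_n q(z_n) \Big\} \quad \text{whenever } x \in X, \ z_n \weaklyto 0.
\end{equation}
Then every uniquely solvable $f$ on $X$ is convex.
\end{theorem}

\textit{Remark:} Here and in the implication (i) $\implies$ (ii) of Theorem \ref{thm:main}, the proofs only use that each set $\Argmin(f - x')$ is non-empty and convex.

\begin{proof}
We have $\bar f = f^{**} =: F$ by Theorem \ref{thm:main}. Suppose that $t_0 = F(x_0) < f(x_0)$ for some $x_0$. Then there are $\e > 0$ and a weakly open $V \ni x_0$ with
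\begin{equation} \label{eq:hole}
x \in V \text{ and } f(x) \le t_0 + \e \quad \implies \quad q(x - x_0) > 2\e.
\end{equation}
Indeed, otherwise $(x_0,t_0,0)$ would lie in the weak closure of the relatively weakly compact set
$$
\left\{ (x,t,s) : f(x) \le t \le t_0 + 1, \ q(x - x_0) \le s \le 1 \right\}.
$$
By (F2) and since $q$ is a Schur seminorm, there would be $x_n \to x_0$ with $\limsup_n f(x_n) \le t_0$, contrary to lower semi-continuity.

Consider the non-empty set
$$
O = \left\{ x \in V : F(x) < t_0 + \e, \ q(x - x_0) < \e \right\}.
$$
Let $x \in O$ and take a recovery sequence $x_n \weaklyto x$. For large $n$ we have $x_n \in V$ and $f(x_n) < t_0 + \e$, so that $q(x_n - x) > \e$ by (\ref{eq:hole}). The vectors
$$
z_n = \frac{\e}{2 \, q(x_n - x)} \left( x_n - x \right)
$$
tend weakly to $0$ and satisfy $q(z_n) = \e/2$ and $x + z_n \in [x,x_n]$. By convexity of $F$ and (\ref{eq:minfty}), eventually $x + z_n \in O$. Hence every non-empty relatively weakly open subset of $O$ has $q$-diameter at least $\e/2$.

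On the other hand, $\overline{\ch} \, \iota(O)$ is weakly compact, as it lies in the image of a sublevel set of $F$. By (F3), some $u \in Y'$ strongly exposes one of its points. The non-empty sets $\{ x \in O : \langle u, \iota x \rangle < \inf_{\iota(O)} u + \delta \}$ are relatively weakly open in $O$, and their $q$-diameters tend to $0$ with $\delta$. This contradiction proves $f = F$.
\end{proof}

We have not characterized the spaces in which the conclusion of Theorem \ref{thm:convex} holds. The two theorems do, however, decide the matter in a number of classical spaces, which we record in a final

\begin{corollary}
Let $1 \le p < \infty$, let $\Omega \subset \R^N$ be open and non-empty, and let $E$ be a Banach space.
\begin{enumerate}[label=(\alph*)]
\item Every uniquely solvable function is convex if $X$ is a Fr\'echet--Montel space, $\ell^1$, a closed subspace of some $c_0(\Gamma)$, or $\ell^{p+} = \bigcap_{s > p} \ell^s$.
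\item Every uniquely solvable function has a convex relaxation if $X$ is a Banach space or $\bigcap_k H^k(\R^N)$.
\item The approximation (\ref{eq:approx}) is possible if $X$ is $L^p_{\mathrm{loc}}(\Omega)$ or $C(\Omega)$.
\item For $X = E^\N$, the conclusion of (a) holds if $E$ has the Schur property, and that of (c) holds otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
(a): In the first two cases, take $q = 0$. In the others, take the supremum norm. It satisfies (\ref{eq:minfty}) because $x$ is small outside a finite set of coordinates, on which $z_n \to 0$. It is a Schur seminorm on $\ell^{p+}$ because weakly null sequences are bounded and $\|x\|_s \le \|x\|_r^{r/s} \|x\|_\infty^{1-r/s}$ for $p < r < s$.

(b): Take the norm in the first case. In the second, take the $L^2$-norm and use $\|x\|_{H^k}^2 \le C_k \|x\|_{L^2} \|x\|_{H^{2k}}$.

(c): A continuous seminorm vanishes on all functions that are zero on a suitable compact subset of $\Omega$. Some ball in $\Omega$ misses this subset. It supports a weakly null sequence that does not converge, namely oscillations in $L^p_{\mathrm{loc}}(\Omega)$ and disjoint bumps of height one in $C(\Omega)$. So there is no Schur seminorm.

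(d): If weakly null sequences converge in $E$, they do so in $E^\N$, and we take $q = 0$. Otherwise there is no Schur seminorm, since every continuous seminorm vanishes on some factor.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CHP} R. Correa, A. Hantoute, P. P\'erez-Aros, \emph{On the Klee--Saint Raymond's characterization of convexity}, SIAM J. Optim. 26 (2016), 1312--1321.

\bibitem{Dubins} L. E. Dubins, \emph{On extreme points of convex sets}, J. Math. Anal. Appl. 5 (1962), 237--244.

\bibitem{Floret} K. Floret, \emph{Weakly Compact Sets}, Lecture Notes in Math. 801, Springer, 1980.

\bibitem{Johnson} G. G. Johnson, \emph{A nonconvex set which has the unique nearest point property}, J. Approx. Theory 51 (1987), 289--332.

\bibitem{KW} N. J. Kalton, D. Werner, \emph{Property $(M)$, $M$-ideals, and almost isometric structure of Banach spaces}, J. Reine Angew. Math. 461 (1995), 137--178.

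\bibitem{Klee} V. Klee, \emph{Convexity of Chebyshev sets}, Math. Ann. 142 (1961), 292--304.

\bibitem{LLT} B.-L. Lin, P.-K. Lin, S. L. Troyanski, \emph{Characterizations of denting points}, Proc. Amer. Math. Soc. 102 (1988), 526--528.

\bibitem{Lind} J. Lindenstrauss, \emph{On operators which attain their norm}, Israel J. Math. 1 (1963), 139--148.

\bibitem{Cheb} \emph{Nonconvex Chebyshev sets in real Hilbert spaces}, preprint (2026), arXiv:2612.13653.

\bibitem{PT} P. P\'erez-Aros, L. Thibault, \emph{Weak compactness of sublevel sets in complete locally convex spaces}, arXiv:1801.07378.

\bibitem{RS} T. Ruf, B. Schmidt, \emph{Unique minimizers and the representation of convex envelopes in locally convex vector spaces}, arXiv:2108.05619.

\bibitem{SR1} J. Saint Raymond, \emph{Characterizing convex functions by variational properties}, J. Nonlinear Convex Anal. 14 (2013), 253--262.

\bibitem{SR2} J. Saint Raymond, \emph{Weak compactness and variational characterization of the convexity}, Mediterr. J. Math. 10 (2013), 927--940.

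\bibitem{Troy} S. L. Troyanski, \emph{On locally uniformly convex and differentiable norms in certain non-separable Banach spaces}, Studia Math. 37 (1971), 173--180.

\bibitem{VH} M. Volle, J.-B. Hiriart-Urruty, \emph{A characterization of essentially strictly convex functions on reflexive Banach spaces}, Nonlinear Anal. 75 (2012), 1617--1622.

\bibitem{VHZ} M. Volle, J.-B. Hiriart-Urruty, C. Z\u{a}linescu, \emph{When some variational properties force convexity}, ESAIM Control Optim. Calc. Var. 19 (2013), 701--709.

\end{thebibliography}

\end{document}
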